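\documentclass[a4paper, abstracton]{scrarticle}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Follow}{\textup{\textsc{Follow}}}
\newcommand{\Guarded}{\textup{\textsc{Guarded Route}}}
\newcommand{\OneWay}{\textup{\textsc{One-Way Route}}}

\begin{document}

\title{Following a Meta-Path: A Dichotomy for Undirected Graphs with a Bounded Number of Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interpretable optimization rule is only useful if its advice can be carried out. In feature-based surrogates for the shortest path problem, the advice is a meta-path, i.e., a sequence of districts, and the user must find a simple path that follows it. This step is known to be NP-complete for a meta-path that alternates between two districts and has one entry per node. We determine which meta-paths remain hard when their length is treated as a parameter, for undirected graphs with a bounded number of possibly disconnected districts. Contract every alternation between two districts that occur nowhere else in the meta-path. If the members of a decidable family of meta-paths have bounded length after this step, the problem has a randomized fixed-parameter algorithm. For every other decidable family, it is W[1]-hard. A separate construction shows that three connected districts already give W[1]-hardness, whereas two districts always admit the fixed-parameter algorithm.
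\end{abstract}

\section{Introduction}

\subsection{Motivation}

Directions such as ``cross the old town, then the harbor district'' are easier to understand than a list of road segments. The framework of \citet{GHMS} builds on this observation. A small decision tree maps each instance to a meta-solution, which describes a set of solutions by their common features. For the shortest path problem, the nodes are partitioned into districts, and a meta-solution is a sequence of districts, called a meta-path. The choice of an actual path is left to the user, so the framework requires this last step to be easy.

The same authors show that it can be hard. A meta-path may return to a district, while the path must not return to a node. Their Theorem~1 states that deciding whether a meta-path can be followed is NP-complete. The proof encodes a Hamiltonian path by the meta-path $abab\dots ab$, with as many entries as the constructed directed graph has nodes.

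Advice of this length would not be given in practice, and their model contains an explicit limit $\Delta$ on the number of entries. It is natural to hope that the difficulty disappears when $\Delta$ is small compared with the network. On undirected graphs with $n$ nodes, each fixed meta-path can indeed be handled in polynomial time, by guessing the border crossings and solving a disjoint paths problem in each district. However, the degree of this polynomial grows with $\Delta$. We ask for which meta-paths this growth can be avoided.

For a bounded number of districts, there is essentially one such pattern, and it is the one from the NP-completeness proof. The meta-paths $(ab)^m$ and $(ab)^mc$ can be handled in randomized time $2^{O(m)}n^{O(1)}$. One further entry changes the picture, since $(ab)^mca$ is W[1]-hard in $m$. So is $(abc)^m$, and so is every decidable family, periodic or not, that returns to a district unboundedly often outside an isolated alternation.

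\subsection{Related Literature}

\paragraph{Interpretable surrogates.}
Decision trees that map scenarios to solutions were proposed by \citet{GH}, and \citet{GHMS} replaced the solutions by meta-solutions. Besides the theorem mentioned above, they prove that the best single meta-path for a list of scenarios cannot be approximated unless $\mathrm{P}=\mathrm{NP}$. That result concerns the designer of the rule, while ours concern its user. Later work treats robust trees \citep{GHMrobust} and sparse linear rules for budgets \citep{GHMsparse}. We are not aware of a later result in this line on following a given meta-path.

\paragraph{Paths with label constraints.}
A meta-path is a special regular simple path query in the sense of \citet{MW}. On directed graphs, already $aba$ is NP-complete, because it expresses the two disjoint paths problem \citep{FHW}. This is why we study undirected graphs. For directed graphs, \citet{BBG} classify all fixed regular languages, and \citet{MT} give parameterized dichotomies for a class of expressions. The closest work on undirected graphs is by \citet{MP}, who identify tractable and intractable fixed languages. From that viewpoint all meta-paths are tractable, and our question about the degree of the polynomial is a finer one. Other undirected disjoint paths problems with selectable terminals are known to be hard in the parameterized sense \citep{GST}. The additional difficulty here is that the reduction cannot choose its pattern. It has to work with whichever meta-path it is given.

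\paragraph{Other related research.}
Our algorithm combines known tools: disjoint paths \citep{RS}, color-coding \citep{AYZ}, and the determinant formulation by \citet{Wahl} of the method of \citet{BHT} for cycles through specified elements. In our reductions, a path selects a value by skipping part of a long row of nodes. This idea is adapted from gadgets for directed graphs by \citet{Slivkins}, which are also used by \citet{MT}. Lower bounds on exponents were traditionally based on the Exponential Time Hypothesis, which was refuted in 2026 \citep[see][for a discussion]{MIT}. We do not use it.

\subsection{Contribution and Structure}

We define a reduced form of a meta-path by contracting isolated alternations. Let $\rho$ be its length and $\mu$ the largest number of times that a district occurs in it. For undirected graphs, we show the following.
(i)~Our main result is that $k$-\textsc{Clique} reduces to following \emph{any} given meta-path with $\mu\ge 4000k^8$. The districts in this reduction need not be connected.
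(ii)~If $\rho$ is bounded, the problem can be solved in randomized time $2^{O(\Delta)}n^{O(1)}$. For a bounded number of districts, (i) and (ii) classify all decidable families of meta-paths.
(iii)~With three connected districts, a meta-path of length at most $14r+4$ can express any system of $r$ binary constraints. Hence, the exponent $O(\Delta)$ cannot be lowered to $O(\Delta^{1-\varepsilon})$ at the price of a factor $2^{\Delta^{O(1)}}$, unless 3-colorability of graphs of size $S$ can be decided in time $2^{O(S^{1-\delta})}$ for some $\delta>0$.

Section~\ref{sec:framework} defines the problem and gives examples. Section~\ref{sec:algorithms} contains the algorithms and Section~\ref{sec:hardness} the hardness results. We close with open questions in Section~\ref{sec:conclusion}. Two gadget constructions are given in the appendix.

We write $[k]=\{1,\dots,k\}$. All paths are simple, and disjoint means node-disjoint. A problem with parameter $k$ is fixed-parameter tractable if it can be solved in time $\varphi(k)n^{O(1)}$ for a computable function $\varphi$. Deciding whether a graph has a clique of size $k$ is W[1]-complete \citep{DF}, and no W[1]-hard problem is fixed-parameter tractable unless $\mathrm{FPT}=\mathrm{W}[1]$. Our randomized algorithms reject every no-instance and accept every yes-instance with probability at least $1/2$.

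\section{Framework for Following Meta-Paths}\label{sec:framework}

\subsection{The Problem}

Let $G=(V,E)$ be an undirected graph with $n$ nodes, where node $v$ lies in district $f(v)$. We treat districts as letters. A \emph{meta-path} is a word $w=w_1\dots w_\Delta$ in which neighboring letters differ. A \emph{visit} of a path is a maximal subpath within one district. A path \emph{follows} $w$ if it has $\Delta$ visits and the $i$th visit lies in district $w_i$. The problem \Follow{} asks, given $G$, $f$, $w$, and nodes $s\ne t$, whether some $s$-$t$-path follows $w$.

A \emph{factor} of a word is a contiguous subword, and $\rev(w)$ is $w$ read backwards. A \emph{shuttle} of $w$ is a factor of length at least three that uses only two letters and contains all occurrences of both letters in $w$. Distinct shuttles share no letter. Indeed, if a shuttle begins with $aba$, then any shuttle containing one of $a$ and $b$ also contains the other, so the two coincide.

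The \emph{reduced meta-path} is obtained by replacing each shuttle by a new letter of its own. We denote its length by $\rho(w)$, and the largest number of occurrences of a letter in it by $\mu(w)$. If $w$ uses at most $F$ districts, then
\begin{equation}\label{eq:rhomu}
\mu(w)\le\rho(w)\le F\mu(w).
\end{equation}

\subsection{Scope of the Classification}

Table~\ref{tab:examples} shows the outcome for several families. In the fourth row, the final $a$ prevents the alternation from being a shuttle. The last row does not assume any structure in the sequence of excursions.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\textbf{Meta-path} & $\rho$ & $\mu$ & \textbf{Complexity}\\ \hline
$(ab)^m$ & $1$ & $1$ & randomized FPT\\
$(ab)^mc$ & $2$ & $1$ & randomized FPT\\
$c(ab)^mc(de)^mc$ & $5$ & $3$ & randomized FPT\\
$(ab)^mca$ & $2m+2$ & $m+1$ & W[1]-hard\\
$(abc)^m$ & $3m$ & $m$ & W[1]-hard\\
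$ax_1ax_2\dots ax_m$ with $\{x_1,\dots,x_m\}=\{b,c\}$ & $2m$ & $m$ & W[1]-hard
\end{tabular}
\caption{Examples for Theorem~\ref{th:dichotomy}, with one meta-path for each $m\ge3$. In the last row, the sequence is any computable one in which both $b$ and $c$ occur among $x_1,\dots,x_{m-1}$.}
\label{tab:examples}
\end{table}

\section{Algorithms}\label{sec:algorithms}

We first treat two districts, where only the number of border crossings matters. The proof adapts the determinant argument of \citet{Wahl}.

\begin{lemma}\label{lem:two}
If $w$ uses exactly two letters, \Follow{} can be decided in randomized time $2^{O(\Delta)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Reject unless $f(s)=w_1$ and $f(t)=w_\Delta$, and delete all districts that do not occur in $w$. An $s$-$t$-path now follows $w$ if and only if it uses exactly $k=\Delta-1$ \emph{border edges}, i.e., edges between the two districts. Give each border edge $e$ an independent, uniformly random color $\chi(e)\in[k]$. Call an $s$-$t$-path \emph{colorful} if it has exactly one border edge of each color. Colorful paths follow $w$, and a path that follows $w$ is colorful with probability $k!/k^k\ge \mathrm{e}^{-k}$.

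We work in characteristic two. Let $A$ be the symmetric $V\times V$ matrix with unit diagonal whose entry $A_e$ is $x_ey_{\chi(e)}$ for a border edge $e$, is $x_e$ for any other edge, and is zero for a non-edge. Let $D$ be its determinant after deleting row $t$ and column $s$. A term of $D$ consists of an $s$-$t$-path $P$ and a permutation of the remaining nodes. Terms with a cycle of length at least three cancel in pairs, by reversing the first such cycle in a fixed order of the nodes. Therefore,
\[
D=\sum_P\ \sum_{M}\ \prod_{e\in P}A_e\prod_{e\in M}A_e^2,
\]
where $M$ ranges over the matchings of $G-V(P)$. Different pairs $(P,M)$ give different monomials. Hence, the coefficient of $y_1\cdots y_k$ in $D$ is a nonzero polynomial in the $x_e$ if and only if a colorful path exists. Its degree is at most $n$.

For $I\subseteq[k]$, let $D_I(\tau)$ arise by setting $y_i=\tau$ for $i\in I$ and $y_i=0$ otherwise. The coefficient above equals the coefficient of $\tau^k$ in $\sum_I D_I(\tau)$, since a monomial that misses some $y_i$ is counted an even number of times. We can thus evaluate it by interpolation in time $2^kn^{O(1)}$. We do so at a random point of a field whose size is a power of two between $2n$ and $4n$. By the Schwartz--Zippel lemma, a nonzero polynomial is detected with probability at least $1/2$. Repeating the whole procedure $O(\mathrm{e}^k)$ times proves the claim.
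\end{proof}

\begin{theorem}\label{th:algorithm}
On undirected graphs, \Follow{} can be decided in randomized time
\[
2^{O(\Delta)}n^{O(1)}+\varphi(\mu(w))\,n^{2\rho(w)+O(1)}
\]
for a computable function $\varphi$.
\end{theorem}

\begin{proof}
We may assume $\Delta\le n$. For each shuttle and each ordered pair of distinct nodes, use Lemma~\ref{lem:two} to test whether a path between these nodes follows the shuttle. Repeat each test so that its error probability is at most $1/(2\Delta)$.

Next, enumerate a first node $u_i$ and a last node $v_i$ for each entry $i\in[\rho]$ of the reduced meta-path, subject to $u_1=s$, $v_\rho=t$, and $\{v_i,u_{i+1}\}\in E$ for $i<\rho$. For entries that stand for shuttles, look up the result of the test. For each remaining district, check whether it contains disjoint $u_i$-$v_i$-paths for its at most $\mu$ entries. This takes time $\varphi(\mu)n^3$ by \citet{RS}. Accept if all checks succeed for some choice.

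Different letters of the reduced meta-path correspond to disjoint node sets. Thus, the pieces of an accepted choice form a path that follows $w$. Conversely, such a path yields a choice that is accepted with probability at least $1/2$.
\end{proof}

\section{Hardness Results}\label{sec:hardness}

We introduce two auxiliary problems and show that each can be simulated by a certain kind of factor. We then prove that every meta-path with large $\mu$ contains one of these factors, possibly after reversal.

\subsection{Two Auxiliary Problems}

Consider an undirected graph $H$ together with additional connections, called \emph{links}. Each link joins two distinct nodes and has a positive integer weight. A \emph{route} is a simple path that may use both edges of $H$ and links. Its \emph{weight} is the total weight of its links.

\paragraph{Guarded Route.} The links are undirected and have even weights. Given an even number $T$ and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are an $s_1$-$t_1$-route of weight exactly $T$ and a disjoint $s_2$-$t_2$-path in $H$.

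\paragraph{One-Way Route.} The links are directed and may only be used from tail to head. Given a number $T$ and nodes $s_1\neq t_1$, decide whether there is an $s_1$-$t_1$-route of weight exactly $T$.

\begin{lemma}\label{lem:aux}
Given a graph $\Gamma$ and $k\ge2$, one can construct in time polynomial in $|\Gamma|+k$ an instance of \Guarded{} and an instance of \OneWay{}, both with $T=42k^4$, each of which is a yes-instance if and only if $\Gamma$ has a clique of size $k$.
\end{lemma}

The two parts are proved in Appendices~\ref{app:guarded} and~\ref{app:oneway}.

\subsection{Anchors and Loops}

A factor that begins and ends with a letter $a$ can be written as $ag_1ag_2\dots ag_ma$, where the \emph{gaps} $g_i$ are nonempty words without $a$. Let $T$ be positive and even.
\begin{itemize}
\item A \emph{$T$-anchor} is a factor $u=ag_1a\dots g_ma$ with an odd number $m>T$ of gaps, such that $z=ag_{T+1}a\dots g_ma$ occurs in $u$ only as a suffix and $\rev(z)$ does not occur in $u$.
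\item A \emph{$T$-loop} is a factor $u=(ay)^Ta$, where the first and last letters of the word $y$ differ. Here, $y$ may contain $a$.
\end{itemize}
In both definitions, $a$ can be any letter. An anchor makes one particular visit recognizable, while a loop makes the direction of travel recognizable.

A \emph{track} that spells a word $x$ is a path with $|x|$ nodes whose districts are the letters of $x$ in order. Whenever we add a track to a graph, its inner nodes are new.

\begin{lemma}\label{lem:embed}
Suppose that a $T$-anchor of $w$ is given. Then any instance of \Guarded{} with target $T$ can be transformed into an equivalent instance of \Follow{} with meta-path $w$, in time polynomial in $\Delta$ and the size of the instance. The same holds for a $T$-loop and \OneWay{}. Only districts that occur in $w$ are used.
\end{lemma}

\begin{proof}
Delete links of weight greater than $T$. Let $u$ be the given factor and write $w=w'uw''$. Place all of $H$ in district $a$. Let $t^*=t_2$ for an anchor and $t^*=t_1$ for a loop. Add a track spelling $w'a$ from a new node $s$ to $s_1$, and a track spelling $aw''$ from $t^*$ to a new node $t$. If $w'$ is empty, we take $s=s_1$, and if $w''$ is empty, we take $t=t^*$. Every $s$-$t$-path begins and ends with these tracks. It follows $w$ if and only if its part from $s_1$ to $t^*$ follows $u$.

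We now replace links by tracks. As inner nodes of tracks have degree two, an $s_1$-$t^*$-path consists of edges of $H$ and entire tracks. The word it follows is obtained by joining the words of these tracks, as traversed, at their common letters $a$.

\emph{Anchors.} For each link of weight $\lambda$ and each $i\in\{0,\dots,T-\lambda\}$, add two tracks between its ends that spell $ag_{i+1}a\dots g_{i+\lambda}a$, one in each direction. Also add a track $Z$ from $t_1$ to $s_2$ that spells $z$.

Given a solution of \Guarded{}, traverse the route and replace each link by the track whose index $i$ is the weight accumulated so far. Then traverse $Z$ and the $s_2$-$t_2$-path. The result follows $u$.

Conversely, let an $s_1$-$t_2$-path follow $u$. The numbers of gaps of its tracks sum to the odd number $m$. All links have even weight, so the path uses $Z$. By the definition of an anchor, $Z$ is traversed from $t_1$ to $s_2$ and spells the suffix of $u$. Thus, the part after $Z$ uses no track and is an $s_2$-$t_2$-path in $H$. The part before $Z$ gives a disjoint $s_1$-$t_1$-route of weight $T$.

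\emph{Loops.} Replace each link of weight $\lambda$ by a track that spells $(ay)^\lambda a$ from tail to head. A route of weight $T$ gives a path that follows $u$. Conversely, let an $s_1$-$t_1$-path follow $u$. If all tracks so far were traversed forwards, the word read so far is $(ay)^ia$ for some $i$. The next letter, if any, must be the first letter of $y$. Entering a track backwards would produce the last letter of $y$, which is different. By induction, all tracks are traversed forwards, and we obtain a route of weight $T$.
\end{proof}

\begin{lemma}\label{lem:words}
Let $T$ be positive and even, and let $\mu(w)\ge 2T^2+9T+10$. Then $w$ or $\rev(w)$ contains a $T$-anchor or a $T$-loop.
\end{lemma}

\begin{proof}
Set $m=2T^2+9T+9$ and $m'=m-T-2$. Both numbers are odd and exceed $T$. There is a letter $a$ that lies in no shuttle and occurs at least $m+1$ times, so $w$ has a factor $ag_1a\dots g_ma$. We may assume that $ag_1a\dots g_\ell a$ is not a $T$-anchor for either $\ell\in\{m,m'\}$. Any occurrence of a word that begins and ends with $a$ is aligned with the gaps. Hence, for each of the two values of $\ell$, one of the following holds:
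\begin{enumerate}
\item[(a)] there is $d\in[T]$ with $g_{i-d}=g_i$ for all $T<i\le\ell$;
\item[(b)] there is $\sigma\in\{\ell+1,\dots,\ell+T+1\}$ with $g_{\sigma-i}=\rev(g_i)$ for all $T<i\le\ell$.
\end{enumerate}
We claim that there is $d\in[2T+2]$ with
\begin{equation}\label{eq:period}
g_{i-d}=g_i\qquad\text{for all } 2T+3\le i\le m'.
\end{equation}
This is clear if (a) holds for one of the two values. Otherwise, (b) holds with some $\sigma$ for $m$ and some $\sigma'$ for $m'$. Then $d=\sigma-\sigma'$ lies between $2$ and $2T+2$. For $2T+3\le i\le m'$, we have $T<\sigma-i\le m'$, and therefore
\[
g_{i-d}=g_{\sigma'-(\sigma-i)}=\rev(g_{\sigma-i})=g_i .
\]

By \eqref{eq:period}, the sequence $g_{2T+3-d},\dots,g_{m'}$ has period $d$. Its length is $(T+2)(2T+2)+1+d\ge(T+3)d$. Thus, $w$ has a factor $v^{T+3}$, where $v$ begins with $a$ and $|v|\ge2$.

Suppose that some position in the second copy of $v$ has different letters to its left and right. Let $a'y$ be the factor of length $|v|$ starting there, where $a'$ is a letter. By periodicity, $(a'y)^Ta'$ is a factor of $w$, and the first and last letters of $y$ are the two different neighbors. This is a $T$-loop.

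Otherwise, periodicity implies that $v^{T+3}$ alternates between $a$ and one other letter $b$. Extend it to a maximal factor $x$ over $\{a,b\}$. Both letters occur at least $T+3$ times in $x$. Since $a$ lies in no shuttle, one of them also occurs outside $x$. After exchanging their names and reversing $w$ if necessary, $a$ occurs to the right of $x$.

Consider the factor spanned by the last $T+3$ occurrences of $a$ in $x$ and the next occurrence of $a$. It has $T+3$ gaps. The first $T+2$ equal $b$, while the last gap $g$ contains the letter following $x$, which is neither $a$ nor $b$. The word $z=ababaga$ can therefore occur in it only as a suffix. An occurrence of $\rev(z)$ would need two gaps after the last one. Hence, this factor is a $T$-anchor.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{th:main}
There is a polynomial-time algorithm with the following property. Given a graph $\Gamma$, an integer $k\ge2$, and any meta-path $w$ with $\mu(w)\ge4000k^8$, it constructs an undirected graph with nodes $s,t$, whose districts are the letters of $w$, such that some $s$-$t$-path follows $w$ if and only if $\Gamma$ has a clique of size $k$.
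\end{theorem}

\begin{proof}
For $T=42k^4$, we have $2T^2+9T+10=3528k^8+378k^4+10\le4000k^8$. By Lemma~\ref{lem:words}, $w$ or $\rev(w)$ contains a $T$-anchor or a $T$-loop, which we find by testing all factors. Apply Lemmas~\ref{lem:aux} and~\ref{lem:embed}. If the factor was found in $\rev(w)$, exchange $s$ and $t$ at the end.
\end{proof}

\begin{theorem}\label{th:dichotomy}
Let $\mathcal W$ be a decidable family of meta-paths. Consider \Follow{} on undirected graphs with $w\in\mathcal W$ and parameter $\Delta$.
\begin{enumerate}
\item[(i)] If $\rho$ is bounded on $\mathcal W$, the problem can be decided in randomized time $2^{O(\Delta)}n^{O(1)}$.
\item[(ii)] If $\mu$ is unbounded on $\mathcal W$, the problem is W[1]-hard.
\end{enumerate}
If the members of $\mathcal W$ use a bounded number of districts, exactly one of the two conditions holds.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:algorithm}. For (ii), let $(\Gamma,k)$ be an instance of \textsc{Clique} with $k\ge2$. Enumerate $\mathcal W$ until a word with $\mu(w)\ge4000k^8$ appears, and apply Theorem~\ref{th:main}. The enumeration time and the length of $w$ are computable functions of $k$, so this is a parameterized reduction. The last statement follows from \eqref{eq:rhomu}.
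\end{proof}

\subsection{Three Connected Districts}

The districts in Theorem~\ref{th:main} may be disconnected, and the meta-path has to be long compared with $k$. Both aspects improve when the reduction may choose the meta-path.

A \emph{binary constraint system} consists of variables with domain $[N]$ and $r\ge1$ constraints. Constraint $j$ requires the values of two distinct variables to form a pair in a given set $R_j\subseteq[N]^2$. We call the two places of constraint $j$ its \emph{occurrences} $o_j$ and $o'_j$, and assume that every variable has an occurrence.

\begin{theorem}\label{th:three}
A binary constraint system with $r$ constraints can be transformed in polynomial time into an equivalent undirected instance of \Follow{} with $O(rN^2)$ nodes, $\Delta\le14r+4$, and three districts, of which one induces a path and two induce stars. In particular, \Follow{} is W[1]-hard in $\Delta$ on such instances.
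\end{theorem}

\begin{proof}
Let $k\le2r$ be the number of variables. District $a$ is a path $L$ through nodes $q_0,\dots,q_{kN}$, with one \emph{block} of nodes between each two consecutive ones. There is one block for each variable $x$ and value $i$. It consists of a node $p(o,i)$ for each occurrence $o$ of $x$. District $c$ contains a \emph{hub} $h(o)$ for each occurrence $o$, and a node $h^*$. We add:
\begin{itemize}
\item for each block, a \emph{bypass}, i.e., a track $aba$ between the two nodes next to the block;
\item for each $o$ and $i$, a track $cba$ from $h(o)$ to $p(o,i)$;
\item for each $j$ and $(i,i')\in R_j$, a \emph{constraint track} $abcba$ from $p(o_j,i)$ to $p(o'_j,i')$;
\item for each $j$, a \emph{bridge}, i.e., a track $cbc$ from $h(o'_j)$ to $h(o_{j+1})$, or to $h^*$ if $j=r$;
\item a track $bca$ from a new node $b_0$ to $q_0$, and the edge $\{q_{kN},h(o_1)\}$.
\end{itemize}
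Finally, add $s$ to district $b$ and $t$ to district $c$, each adjacent to all other nodes of its district. The meta-path is
\[
w=bc\,(ab)^ka\,(cbabcbabcb)^r\,c,
\]
which has length $2k+10r+4$. We call the $r$ factors of length ten \emph{rounds}.

Given a satisfying assignment, go from $s$ via $b_0$ to $q_0$, and run along $L$, bypassing the $k$ blocks of the assigned values. In round $j$, pass through $h(o_j)$, the constraint track of the assigned pair, $h(o'_j)$, and the bridge. End with $h^*$ and $t$. This path follows $w$.

Conversely, let $P$ follow $w$. The centers of the stars are the ends of $P$. Hence, all visits to $b$ or $c$, except the first and last visit of $P$, are single nodes. Only two edges join districts $a$ and $c$, one at each end of $L$. The part of $P$ that spells $(ab)^ka$ thus connects the ends of $L$. It cannot end in $q_0$, since $P$ would continue to $b_0$, which has no neighbor in district $a$. So it runs from $q_0$ to $q_{kN}$. The only nodes of district $b$ with two neighbors in district $a$ lie on bypasses. This part therefore bypasses exactly $k$ blocks, which we call \emph{open}, and uses all other nodes of $L$.

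The word $w$ contains $cbc$ exactly $r$ times, and this factor can only be spelled by a bridge. Hence, $P$ uses every bridge. Node $h^*$ belongs to the last visit, as its only neighbor outside its bridge is $t$. The first round starts in $h(o_1)$. It follows that the first and ninth visits of the rounds are exactly the $2r$ hubs.

Each of these visits is separated by a single $b$ from a visit to $a$ in the same round. So for each occurrence $o$, some node $p(o,i)$ lies in an open block. Every variable therefore has an open block, and as there are $k$ open blocks, it has exactly one. This defines an assignment. The fifth visit of a round is not a hub, so it is the middle of a constraint track. Thus, $r$ different constraint tracks have both ends in open blocks. Each constraint has at most one such track, and hence all constraints are satisfied.

For the last statement, note that $k$-\textsc{Clique} is a binary constraint system with $\binom k2$ constraints.
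\end{proof}

If all districts induce trees, a path is determined by the ends of its visits, so enumeration solves \Follow{} in time $n^{O(\Delta)}$. This exponent is nearly optimal under an assumption similar to the Satisfiability Hypothesis discussed by \citet{MIT}.

\begin{corollary}\label{cor:exponent}
Suppose that the instances of Theorem~\ref{th:three} can be decided in time $2^{O(\Delta^C)}n^{O(\Delta^{1-\varepsilon})}$ for constants $C\ge1$ and $0<\varepsilon<1$. Then, for some $\delta>0$, 3-colorability of graphs with $S$ nodes and edges in total can be decided in time $2^{O(S^{1-\delta})}$.
\end{corollary}

\begin{proof}
We use Theorems~3.1 and~4.1 of \citet{KMPS}, which go back to \citet{Marx}. For even $\kappa$ with $6\le\kappa\le S$, they transform a 3-coloring instance into an equivalent binary constraint system with at most $3\kappa/2$ constraints and domain size $3^d$, where $d=O((S/\kappa)\log\kappa)$. The time is polynomial in $S$ and $3^d$. Choose $\kappa=\Theta(S^{1/(2C)})$ and apply Theorem~\ref{th:three}. Then $\Delta=O(\kappa)$ and $\log n=O((S/\kappa)\log\kappa)$. The logarithm of the total running time is $O(\sqrt S+S^{1-\varepsilon/(2C)}\log S)$, which proves the claim.
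\end{proof}

\subsection{Discussion and Managerial Insights}

A planner may know from training that a meta-path is feasible. This does not make the user's task easy. In an instance from Theorem~\ref{th:main}, give all edges cost zero, and add an $s$-$t$-track of total cost one that spells $w$. A feasible path is now known, but cost zero is attainable only if $\Gamma$ has a clique of size $k$. For the families in Theorem~\ref{th:dichotomy}(ii), no fixed-parameter algorithm can therefore approximate the cheapest path that follows $w$ within any factor, unless $\mathrm{FPT}=\mathrm{W}[1]$.

A limit on $\Delta$ alone thus gives only a weak guarantee, and it is useful to restrict returns to a district as well. The simplest option is to forbid them. Different visits are then automatically disjoint, and for nonnegative costs the user solves an ordinary shortest path problem in the layered graph of \citet{GHMS}. Note that our lower bounds are asymptotic worst-case statements. They do not predict the difficulty of a particular street network.

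\section{Conclusion}\label{sec:conclusion}

Feature-based surrogates hand part of the optimization to the user. We classified the difficulty of this part for meta-paths on undirected graphs with a bounded number of districts. Alternations between two districts that are used nowhere else can be handled in randomized fixed-parameter time, and every other source of unbounded length leads to W[1]-hardness.

Several questions remain. For an unbounded number of districts, Theorem~\ref{th:dichotomy} leaves open the families with bounded $\mu$ and unbounded $\rho$, starting with those that visit each district at most twice. Theorem~\ref{th:three} shows that connected districts do not remove the hardness, but we do not know whether they change the classification. Finally, our graphs are not planar in general, and the planar case would be of particular interest for road networks.

\appendix

\section{Hardness of Guarded Routes}\label{app:guarded}

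\begin{proof}[Proof of Lemma~\ref{lem:aux} for \Guarded]
Let $\Gamma$ have node set $[N]$, and let $r=\binom k2$. A \emph{ladder} is a grid with two rows, the top and bottom \emph{rails}. Each column consists of two nodes joined by a \emph{rung}. Our ladder has separator columns $\sigma_0,\dots,\sigma_N$. Between $\sigma_{i-1}$ and $\sigma_i$ lies \emph{block} $i$. It consists of a spare column, one column for each edge $e$ of $\Gamma$ at $i$, and another spare column. We denote the top node of the column of $e$ by $p(i,e)$.

The graph $H$ consists of this ladder and isolated nodes $s_1,h_1,\dots,h_r$. Let $h_0$ be the bottom node of $\sigma_N$, and let $t_1=h_r$. Let $s_2$ and $t_2$ be the top nodes of $\sigma_0$ and $\sigma_N$. Set $T_0=k(6r+2)+6r$, which is even and smaller than $T$. The links are:
\begin{itemize}
\item a \emph{start link} of weight $T-T_0$ between $s_1$ and the bottom node of $\sigma_0$;
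\item for each $i$, a \emph{bypass} of weight $6r+2$ between the bottom nodes of $\sigma_{i-1}$ and $\sigma_i$;
\item a \emph{hub link} of weight $2$ between each of $h_0,\dots,h_r$ and each node $p(i,e)$;
\item for each edge $e=\{i,i'\}$ of $\Gamma$, an \emph{edge link} of weight $2$ between $p(i,e)$ and $p(i',e)$.
\end{itemize}

Let a clique of size $k$ with edges $e_1,\dots,e_r$ be given. The route takes the start link and runs along the bottom rail to $h_0$, bypassing the $k$ blocks of the clique. For $j=1,\dots,r$, it then goes from $h_{j-1}$ to $h_j$ through two hub links and the edge link of $e_j$. Its weight is $T$. The $s_2$-$t_2$-path runs along the top rail, except that it uses the bottom rail between the spare columns of each bypassed block. The two are disjoint.

Conversely, let $P$ be an $s_1$-$t_1$-route of weight $T$, and let $Q$ be a disjoint $s_2$-$t_2$-path in $H$. Since $Q$ meets every column, $P$ contains at most one node per column and uses no rung. After the start link, $P$ therefore stays on bottom nodes until it reaches $h_0$. On the way, it crosses each block either by the bypass or along the whole bottom rail. In the latter case, $P$ contains no top node of that block.

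Let $\beta$ be the number of bypassed blocks. Since $(k+1)(6r+2)>T_0$, we have $\beta\le k$. Every edge link of $P$ joins two bypassed blocks, so there are at most $\binom\beta2\le r$ of them. There are at most $2r$ hub links on $P$, namely at most one at each of $h_0$ and $h_r$, and at most two at each other $h_j$. The weight after the start link is thus at most $k(6r+2)+2r+4r=T_0$. Equality requires $\beta=k$ and $r$ edge links, so the bypassed blocks form a clique of size $k$.
\end{proof}

\section{Hardness of One-Way Routes}\label{app:oneway}

\begin{proof}[Proof of Lemma~\ref{lem:aux} for \OneWay]
Let $\Gamma$ have node set $[N]$. Introduce variables $x_1,\dots,x_k$ and $y_1,\dots,y_k$ with domain $[N]$. Require $x_p=y_p$ for all $p$, and require $x_p$ and $y_q$ to be adjacent in $\Gamma$ for all $p\ne q$. These $r=k^2$ constraints can be satisfied if and only if $\Gamma$ has a clique of size $k$. Constraint $j$ has an $x$-occurrence $o_j$, a $y$-occurrence $o'_j$, and a set $R_j$ of allowed pairs. Arrange the occurrences of each variable in a cycle, and write $o^-$ and $o^+$ for the predecessor and successor of $o$.

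\emph{Construction.} The graph $H$ consists of isolated nodes $s_1,t_1$ and two paths for each occurrence $o$. The path $M_o$ has nodes $M_o(0),\dots,M_o(3N+1)$ and stores a value. The path $C_o$ has nodes $C_o(0),\dots,C_o(2N+1)$ and compares the values of $o$ and $o^+$. Set $T_0=5r+5r(5r+1)$, which is smaller than $T$. A start link of weight $T-T_0$ leads from $s_1$ to $M_{o_1}(0)$. For all occurrences $o$, all $j\in[r]$, and all $i\in[N]$, we add the following links, where $M_{o_{r+1}}(0)$ stands for $t_1$.
\begin{center}
\begin{tabular}{lll}
\textbf{Type} & \textbf{Link} & \textbf{Weight}\\ \hline
fixed & $C_{o^-}(2N+1)\to C_o(0)$ & $1$\\
fixed & $M_{o'_j}(3N+1)\to M_{o_{j+1}}(0)$ & $1$\\
return & $M_{o_j}(3N+1)\to M_{o_j}(3i-1)$ & $1$\\
return & $M_{o'_j}(3i-1)\to M_{o'_j}(0)$ & $1$\\
up & $M_o(3i-2)\to C_{o^-}(2i)$ & $5r+1$\\
down & $C_o(2i-1)\to M_o(3i)$ & $5r+1$\\
constraint & $M_{o_j}(3i-1)\to M_{o'_j}(3i'-1)$ for $(i,i')\in R_j$ & $5r+1$
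\end{tabular}
\end{center}

\emph{From an assignment to a route.} The \emph{sweep} of $o$ with value $i$ traverses $M_o$ from $0$ to $3i-2$, then $C_{o^-}$ from $2i$ to $2N+1$, then $C_o$ from $0$ to $2i-1$, and finally $M_o$ from $3i$ to $3N+1$. These four pieces are joined by an up link, a fixed link, and a down link.

Given a satisfying assignment, take the start link and treat the constraints in order. If constraint $j$ has values $(i,i')$, sweep $o_j$, pass through $M_{o_j}(3i-1)$ and $M_{o'_j}(3i'-1)$, sweep $o'_j$, and leave by the fixed link. As $o$ and $o^+$ have the same value, their sweeps use disjoint parts of $C_o$. We obtain a route that has, after the start link, $5r$ links of weight $1$ and $5r$ links of weight $5r+1$. Its weight is $T$.

\emph{Counting the links of a route.} Conversely, let $P$ be an $s_1$-$t_1$-route of weight $T$. It begins with the start link. There are $3r$ fixed links. The return links of one occurrence share a tail or a head, so $P$ uses at most $2r$ return links. Since $T_0\equiv5r\pmod{5r+1}$, the route uses every fixed link, one return link per occurrence, and exactly $5r$ up, down, and constraint links.

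Deleting the links splits $P$ into \emph{strands}, which may be single nodes. The strands in any $M_o$ or $C_o$ are disjoint intervals. Each begins at the head of a used link and ends at the tail of a used link. Thus, each of these paths contains equally many heads and tails of used links. In particular, the number $\alpha_o$ of used up links into $C_o$ equals the number of used down links out of $C_o$.

Let $o$ be an $x$-occurrence, and let $v$ be the head of its used return link. The strand ending in $M_o(3N+1)$ does not contain $v$, because $v$ is the next node on $P$. It thus begins to the right of $v$, which shows:
\begin{equation}\label{eq:x}
\text{the strand ending in $M_o(3N+1)$ is entered by a down link.}
\end{equation}
If $o$ is a $y$-occurrence, the strand beginning in $M_o(0)$ likewise avoids the tail of the used return link and ends to its left. Therefore,
\begin{equation}\label{eq:y}
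\text{the strand beginning in $M_o(0)$ is left by an up link.}
\end{equation}
These statements give $\alpha_o\ge1$ for $x$-occurrences and $\alpha_{o^-}\ge1$ for $y$-occurrences. Hence, $\alpha_o\ge1$ for all $2r$ occurrences.

Let $\gamma_j$ be the number of used constraint links of constraint $j$. Counting heads and tails in $M_{o_j}$ gives $\gamma_j=1+\alpha_{o_j}-\alpha_{o_j^-}$, and so $\sum_j\gamma_j=r$. Now $2\sum_o\alpha_o+r=5r$ implies that all $\alpha_o$ equal one. Consequently, all $\gamma_j$ equal one.

\emph{From a route to an assignment.} Let $M_o(3\lambda_o-2)$ be the tail of the used up link, $M_o(3\nu_o)$ the head of the used down link, and $M_o(3i_o-1)$ the end of the used constraint link in $M_o$.

The path $C_o$ contains two strands. They begin at positions $0$ and $2\lambda_{o^+}$, and they end at positions $2\nu_o-1$ and $2N+1$. Neither can cover all of $C_o$, so they are the intervals $[0,2\nu_o-1]$ and $[2\lambda_{o^+},2N+1]$. Since these are disjoint,
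\begin{equation}\label{eq:compare}
\nu_o\le\lambda_{o^+}.
\end{equation}
It also follows that after leaving $M_o$ by the up link, $P$ passes through $C_{o^-}$ and $C_o$ and then returns to $M_o$ by the down link.

Each $M_o$ contains three strands. For an $x$-occurrence, the previous observation and \eqref{eq:x} determine their order on $P$. First comes the strand ending at $3\lambda_o-2$, then $[3\nu_o,3N+1]$, and then the strand entered by the return link. The first must have the remaining starting position $0$, and the last must be left by the constraint link.

For a $y$-occurrence, we use \eqref{eq:y}. First comes the strand left by the return link, then $[0,3\lambda_o-2]$, and then the strand beginning at $3\nu_o$. The first must be entered by the constraint link, and the last must end at $3N+1$.

In both cases, position $3i_o-1$ lies outside the strands $[0,3\lambda_o-2]$ and $[3\nu_o,3N+1]$. Thus, $\lambda_o\le i_o\le\nu_o$, and \eqref{eq:compare} gives $i_o\le i_{o^+}$. Going around the cycle of a variable shows that all its occurrences have the same value $i_o$. The used constraint links show that these values satisfy every constraint.
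\end{proof}

\end{document}
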